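# Confidence Intervals from Random Forests without Honesty via Local Shift Invariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing theory for confidence intervals from random forests requires honesty: the responses that choose the splits must be kept apart from those averaged in the leaves. We prove that this requirement can be dropped. We consider subsampled forests of balanced, random-split CART trees in which every response serves both purposes and the leaf size grows as a small power of the sample size. Outside a set of test points of polynomially small measure, the bias caused by reusing the responses is polynomially smaller than the standard deviation of the forest. At these points the forest is asymptotically normal around the true regression function, and the usual infinitesimal jackknife interval has its nominal coverage. The errors may be skewed and heteroscedastic, and the regression function need only be Lipschitz. The proof shows that a tree prediction is approximately a conditional expectation of one fixed linear statistic. This controls both its bias and its Hájek projection.

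## 1. Introduction

A random forest [4] is often used to estimate the mean outcome of an individual with given covariates. An interval around this estimate is useful only if it covers the true mean. The difficulty is that a tree places its splits where the observed responses differ most, and then averages those same responses. The resulting selection effect is as large as the noise in a leaf average, and growing more trees does not remove any bias it causes.

Valid intervals have been obtained by preventing this reuse. Wager and Athey [20] proved that forests of honest, balanced, random-split trees are asymptotically normal around the regression function. They also showed that the infinitesimal jackknife [8, 21] estimates the variance consistently. Extensions cover estimating equations [2], sparse binary covariates [19], clustered data [23] and functional responses [13]. All of them keep honesty. Mondrian forests [6] avoid the issue by drawing partitions independently of the data.

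Less is known for adaptive trees, which use each response twice. Consistency results [7, 12, 17] concern the mean squared error. Central limit theorems for generalized U-statistics [15, 16] allow adaptive trees, but they are centered at the expectation of the forest and assume a lower bound on the variance of the Hájek projection. With small leaves, adaptive forests can stay biased in the limit [11; 20, Appendix B]. With leaves of size $k$, Wager and Walther [22] bound the selection effect by $k^{-1/2}$ times a logarithmic factor. As pointed out in [20, Remark 2], this exceeds the standard deviation of the forest and so cannot give a centered limit theorem. To our knowledge, whether such a theorem holds without honesty has remained open.

We show that it does. In a node with many more than $k$ points, the CART split is unlikely to change when a thin strip of data is removed. We can therefore slide the data near a test point, and the nearby leaves slide with them. It follows that the test point is almost uniformly placed in its own leaf. Selection makes some leaf averages too high and others too low, but it preserves their weighted sum, so these errors cancel in expectation.

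The result has three main features: i) the interval covers the regression function itself, conditionally on the test point; ii) the lower bound on the Hájek projection is proved rather than assumed; iii) the attainable interval lengths have the same range of exponents as in the honest theorem of [20]. We keep the balance and random-split conditions of [20]. In exchange for dropping honesty, we need growing leaves, a smooth conditional law for the response, and a small exceptional set of test points.

Several ideas come from earlier work. The passage from trees to forests follows [16, 20]. The benefit of a randomly placed cell is known for data-independent partitions [1]. Our averaging argument is a form of mass transport [3], our linear statistic is a sparse-grid sum [18], and the hyperbolic region on which we work appears in [14].

Section 2 describes the procedure, Section 3 states the results, and Section 4 gives examples. Section 5 concludes. The proofs are in the Appendix.

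## 2. Adaptive Forests for Prediction Inference

Let $(X_i,Y_i)$, $i=1,\dots,n$, be i.i.d. in $[0,1]^d\times\mathbb R$, with $d$ fixed. For a test point $x$, we want an interval for $f(x)=\mathrm E(Y\mid X=x)$.

### 2.1. The base tree

A tree is grown on $s$ observations, starting from the box $[0,1]^d$. It has a leaf size $k$ and a balance parameter $\alpha$. A node with $N$ points is treated as follows.

1. If $N<2k$, the node is a leaf. Otherwise a nonempty set of *offered* coordinates is drawn from a fixed law, independently of everything else.
2. A *candidate* is a pair $(j,m)$ with $j$ offered and $\min(m,N-m)\ge\max(k,\alpha N)$. It sends to the left child the $m$ points with the smallest $j$-th coordinates. If $S_{j,m}$ is the sum of their responses, its score is
$$Z_{j,m}=\frac{S_{j,m}-(m/N)S_{j,N}}{\varphi(m)},\qquad \varphi(m)=\sqrt{m(N-m)/N}.$$
3. The candidate with the largest $|Z_{j,m}|$ wins, with ties broken lexicographically. The points of ranks $m$ and $m+1$ are its *flanking points*, and the threshold is placed midway between them.

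Since $Z_{j,m}^2$ is the decrease in the residual sum of squares, this is the CART criterion. The prediction $T(x)$ is the mean response in the leaf containing $x$.

### 2.2. The forest and its interval

Draw $B$ independent subsamples of size $s$, each without replacement, and grow a tree $T_r$ on the $r$-th. Let $J_{ri}$ indicate that observation $i$ is in subsample $r$. The forest and its infinitesimal jackknife variance estimate are
$$\hat f(x)=\frac1B\sum_{r=1}^BT_r(x),\qquad \hat\sigma^2(x)=\frac{n(n-1)}{(n-s)^2}\sum_{i=1}^n\hat C_i^2,$$
where
$$\hat C_i=\frac1B\sum_{r=1}^B\Big(J_{ri}-\frac sn\Big)\big(T_r(x)-\hat f(x)\big).$$
The interval of level $1-\delta$ is $\hat f(x)\pm z_{1-\delta/2}\,\hat\sigma(x)$, where $z_{1-\delta/2}$ is the standard normal quantile.

## 3. Theoretical Properties

### 3.1. Bias and Hájek projection of a tree

Let $P_x$ be the law of $Y$ given $X=x$. We use the following conditions.

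**(C1)** $X$ is uniform on $[0,1]^d$. For some $K$ and all $x,x'$, the law $P_x$ has a density bounded by $K$, satisfies $\int e^{|y|/K}dP_x\le2$, and is within Hellinger distance $K\|x-x'\|_\infty$ of $P_{x'}$.

**(C2)** $0<\alpha\le0.2$. For some $\pi\in(0,1]$ and every $j$, the offered set equals $\{j\}$ with probability at least $\pi/d$.

**(C3)** $k=\lceil s^\kappa\rceil$ with $0<\kappa<2b/(1+2b)$, where
$$b=\frac{\pi\log\{1/(1-\alpha)\}}{2d\log(1/\alpha)}.$$

Condition (C1) implies that $f$ is Lipschitz. The uniform design and (C2) are as in [20]. Condition (C3) makes the variation of $f$ within a leaf smaller than the noise in its average. Constants below depend only on $d,K,\alpha,\pi,\kappa$.

We begin with a bound of the type proved in [22].

**Lemma 3.1.** *Under (C1)–(C3), $\|T(x)-f(x)\|_4\le Ck^{-1/2}\log s$ for every $x$ and all large $s$.*

*Remark.* By this lemma, the forest with infinitely many trees has standard deviation at most $C\sqrt{s/(nk)}\,\log s$. Inference therefore needs a much smaller bias than the lemma guarantees.

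Define
$$\zeta(x)=\operatorname{Var}\,\mathrm E\{T(x)\mid X_1,Y_1\},$$
so that $s\zeta(x)$ is the variance of the Hájek projection of $T(x)$.

**Theorem 3.2.** *Under (C1)–(C3), there are constants $\gamma\in(0,1/4]$ and $C$ such that the following holds for all large $s$. There is a set $\mathcal X_s\subset[0,1]^d$ of measure at least $1-s^{-\gamma}$ on which*

*i) $|\mathrm ET(x)-f(x)|\le s^{-\gamma}k^{-1/2}$;*

*ii) $s\zeta(x)\ge k^{-1}(\log s)^{-C}$.*

### 3.2. Inference from the forest

**Theorem 3.3.** *Assume (C1)–(C3). There is a constant $C'$ such that, if*
$$n^{1-\gamma}\le s\le n(\log n)^{-C'}\qquad\text{and}\qquad B\ge n(\log n)^{C'},$$
*then for every sequence $x=x_n\in\mathcal X_s$, with $\sigma^2(x)=s^2\zeta(x)/n$,*

*i) $\{\hat f(x)-f(x)\}/\sigma(x)\to N(0,1)$ in distribution;*

*ii) $\hat\sigma^2(x)/\sigma^2(x)\to1$ in probability.*

The limit in i) is centered at $f(x)$, and ii) supplies a computable standard error. Together they justify the interval of Section 2.

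**Corollary 1.** *Under the conditions of Theorem 3.3, for each $\delta\in(0,1)$,*
$$\sup_{x\in\mathcal X_s}\Big|\Pr\big\{|\hat f(x)-f(x)|\le z_{1-\delta/2}\hat\sigma(x)\big\}-(1-\delta)\Big|\to0.$$
*In particular, for an independent test point drawn from the covariate law, the coverage conditional on that point tends to $1-\delta$ in probability.*

## 4. Examples

**Example 1 (Skewed and heteroscedastic errors).** Let $Y=f(X)+\tau(X)e$, where $X$ is uniform, $f$ and $\tau$ are Lipschitz, and $\tau$ is bounded away from zero. Let $e$ be independent of $X$, centered and subexponential. Suppose its density $q$ has an absolutely continuous square root with $\int(1+t^2)\{(\sqrt q)'(t)\}^2dt<\infty$. The root density of $P_x$ then has location and scale derivatives bounded in $L^2$, so (C1) holds. This covers Gaussian errors, Laplace errors, and centered Gamma errors with shape greater than 2. No additivity or impurity-decrease condition is placed on $f$.

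**Example 2 (Interval length).** Take $s=\lfloor n(\log n)^{-C'}\rfloor$. Lemma 3.1 and Theorem 3.2 give $\sigma(x)=n^{-\kappa/2}$ up to logarithmic factors. Every exponent below $b/(1+2b)$ is therefore attained. Theorem 1 of [20] uses honest trees with bounded leaves and $s=n^\beta$, where $1/(1+2b)<\beta<1$. Its intervals have length $n^{-(1-\beta)/2}$ up to logarithms, which is the same range.

## 5. Conclusions

Balanced CART forests give valid intervals for the regression function at most test points even when each response is used twice. One identity, (A.9) below, accounts for both the small bias and the large Hájek projection.

Some questions remain. Our exponent $\gamma$ is small, and we have not optimized it. The bias is negligible relative to the standard deviation for all $n^{1-\gamma}\le s\le n$, but we prove normality only when $n/s$ exceeds a power of $\log n$. The proof does not cover unbalanced splits, bootstrap samples or discrete responses.

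## Appendix

### Proofs of Lemma 3.1 and Theorem 3.2

Throughout, $s$ is large and $\ell=C_0\log s$ for a large constant $C_0$. We write $a\lesssim a'$ if $a\le a'(\log s)^C$. For a box $R$, let $N(R)$ be its number of points and $|R|_j$ its $j$-th side length.

The *path* is the sequence of nodes containing $x$. By balance, it has at most $C\log s$ nodes. We attach the offered sets in advance to the addresses of the infinite binary tree.

Let $\mathcal E$ be the event that, for every box $R\subset[0,1]^d$ and every interval $I$,

- (E1) $|N(R)-s\operatorname{vol}R|\le\ell(\sqrt{s\operatorname{vol}R}+1)$;
- (E2) $\big|\sum_{X_i\in R}\{Y_i-\mathrm E(Y_i\mid X_i)\}\big|\le\ell\sqrt{N(R)}$;
- (E3) $\#\{i:X_i\in R,\,Y_i\in I\}\le K|I|N(R)+\ell\sqrt{N(R)}$.

Then $\Pr(\mathcal E)\ge1-s^{-10}$. For (E1), apply Bernstein's inequality to boxes on a grid of mesh $1/s$, and approximate other boxes from inside and outside. Given the covariates, boxes pick out at most $(s+1)^{2d}$ subsets. Bernstein's inequality then gives (E2). Hoeffding's inequality, applied to grid intervals in $[-s,s]$, gives (E3). The Hellinger condition is not used here.

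On $\mathcal E$, every node $A$ has $s\operatorname{vol}A=N(A)\{1+O(\ell/\sqrt k)\}$. A cut of $A$ in direction $j$ leaves each child a side between $0.9\alpha|A|_j$ and $(1-0.9\alpha)|A|_j$. Its flanking points are within $C\ell^2|A|_j/k$ of the threshold.

**Proof of Lemma 3.1.** Let $A[N]$ be the first node on the path with fewer than $N$ points, and take $2k\le N_2\le N_1\le s+1$. At least $\log(\alpha N_1/N_2)/\log(1/\alpha)$ cuts separate $A[N_1]$ from $A[N_2]$. The offered sets met along the way are i.i.d., and each forces direction $j$ with probability at least $\pi/d$. For $\alpha\le0.2$ we have $1-(1-0.9\alpha)^4\ge2\log\{1/(1-\alpha)\}$. Hence
$$\Big\|\mathbf 1_{\mathcal E}\,\frac{|A[N_2]|_j}{|A[N_1]|_j}\Big\|_4\le C(N_2/N_1)^b.\tag{A.1}$$
The root is $A[s+1]$ and the leaf is $A[2k]$. By (E2), (A.1) and the Lipschitz property, $\|\mathbf 1_{\mathcal E}(T-f)(x)\|_4\le\ell/\sqrt k+C(k/s)^b$. The last term is $O(k^{-1/2})$ by (C3). The complement of $\mathcal E$ is negligible because $|T|\le\max_i|Y_i|$. ∎

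**Scales and the exceptional set.** Fix $\kappa'$ strictly between $\kappa$ and $2b/(1+2b)$, and put
$$M=s^{\kappa'},\qquad\Omega=A[M],\qquad Q=A[2k/\alpha].$$
The node $Q$ has at least $2k$ points, so it is split. On $\mathcal E$, its descendants have sides comparable to its own.

Let $\varepsilon=s^{-3\gamma}$, with $\gamma>0$ so small that
$$\max\{(M/s)^b\sqrt M,\ (k/M)^b,\ 1/k\}\le\varepsilon^{500+6d}.$$
Put $\eta=\varepsilon^{200+3d}$ and $\rho=(M/s)^b/\varepsilon$.

Call $x$ *deep* if, for each node $A$ on its path and each $j$, it is at distance at least $\varepsilon^2|A|_j$ from both $j$-faces of $A$. Nodes at a given depth are disjoint, so in every tree the points that are not deep have measure at most $C\varepsilon^2\log s$.

Let $\mathcal X_s$ consist of the points that are deep with probability at least $1-\varepsilon$ and lie at distance at least $4\rho$ from the boundary. By Markov's inequality, its complement has measure $\lesssim\varepsilon$. Fix $x\in\mathcal X_s$ from now on.

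**Local homogeneity.** Let
$$H=\Big\{y:\ \|y-x\|_\infty\le4\rho,\ \prod_j|y_j-x_j|\le2M/s\Big\}.$$
This set contains every box that contains $x$, has volume at most $2M/s$ and has sides at most $4\rho$. Also $s\operatorname{vol}H\lesssim M$.

Define a new law $\tilde{\mathrm P}$ by replacing $P_y$ with $P_x$ for all $y\in H$. Squared Hellinger distance is subadditive over products. The two laws of the sample are therefore at total variation distance at most
$$C\rho\sqrt{s\operatorname{vol}H}\le\varepsilon.\tag{A.2}$$

Under either law, let $\mathcal G$ be the event that $\mathcal E$ holds, $x$ is deep, and
$$|\Omega|_j\le\rho,\qquad|Q|_j\le\varepsilon^3\eta|\Omega|_j\qquad\text{for all }j.$$
By (A.1) and (A.2), $\mathcal G$ fails with probability $O(\varepsilon)$. On $\mathcal G$ we have $\Omega\subset H$. Moreover, if a node $A$ on the path is cut in direction $j$ at threshold $t$, and $t'$ is the $j$-th coordinate of a flanking point, then
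$$|t'-x_j|\ge\tfrac12\alpha\varepsilon^2|A|_j,\qquad|t'-t|\le\varepsilon|t-x_j|.\tag{A.3}$$

We work under $\tilde{\mathrm P}$ until the last step. We replace $Y_i$ by the *label* $\xi_i=Y_i-f(x)$, which changes no score.

The first lemma recovers independence inside an adaptively chosen node. Given a direction $j$ and a deterministic interval $I$, call a point *hidden* if its $j$-th coordinate is in $I$. Let $\mathcal F$ record the offered sets, which points are hidden, and all the data except the $j$-th coordinates of the hidden points.

Move those coordinates to the midpoint of $I$, and grow the path using only candidates that do not separate hidden points in direction $j$. Stop if there is no such candidate. We call this $\mathcal F$-measurable path the *$(j,I)$-trunk*.

**Lemma A.1.** *The true path and the trunk agree up to and including the first node whose true cut is in direction $j$ and has a hidden flanking point. Given $\mathcal F$, the hidden coordinates are independent. Such a coordinate is uniform on $I$ if moving it through $I$ keeps its point in $H$.*

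*Proof.* At a shared node, each trunk candidate is a true candidate with the same partition and score. A true winner that is not of the excluded kind is a trunk candidate with the same threshold, so it wins in both. The remaining claims hold because the observations are independent and their joint density is constant in the covariate on $H$. ∎

Consider a node with $N$ points and winner $(j,m_*)$. Let $\chi$ be the sign of the winning score and $Z_*$ its absolute value, and write $S_m=S_{j,m}$. Call the node *sharp* if

- (S1) $Z_*\ge\varepsilon$;
- (S2) $m_*$ is at least $\varepsilon^2N$ from both ends of the range of candidate ranks;
- (S3) $|Z_{j',m}|\le Z_*-\varepsilon^{40}$ for every candidate with $j'\ne j$ or $|m-m_*|\ge\varepsilon^{26}N$;
- (S4) $\chi(S_{m_*}-S_{m_*+t})\ge\varepsilon^{12}\sqrt{|t|}$ for $1\le|t|<\varepsilon^{26}N$.

The *middle nodes* are those on the path from $\Omega$ to the parent of $Q$, inclusive.

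**Lemma A.2.** *The probability that $\mathcal G$ holds and some middle node is not sharp is $\lesssim\varepsilon$. For $z>0$, the probability that $\mathcal G$ holds and $Z_*(Q)\le z$ is $\lesssim z+\varepsilon$.*

*Proof.* **Reduction to a random permutation.** For each integer $0\le w\le\log_2s$, take the intervals contained in $[x_j-2^{-w},x_j+2^{-w}]$ with endpoints in $(\alpha/20)2^{-w}\mathbb Z$. There are $O(\log s)$ of them in all.

On $\mathcal G$, the $j$-th side of each path node $A$ contains one such interval $I$ that leaves a fraction between $\alpha/10$ and $\alpha/5$ uncovered at each end. By (E1), $A$ has points on both sides of $I$. Thus no earlier cut in direction $j$ has a hidden flanking point, and $A$ lies on the $(j,I)$-trunk.

At the cost of a union bound of size $O(\log^2s)$, fix $j$, $I$ and a depth. Let $A$ be the trunk node at that depth, and consider only outcomes in which its true winner is in direction $j$. Condition on $\mathcal F$. We may assume the following $\mathcal F$-measurable consequences of $\mathcal G$:

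- $A\subset H$, its $j$-th side contains $I$, and at most $\alpha N/4$ of its points lie on either side of $I$.
- Its hidden labels are bounded by $\ell$, have sum at most $\ell\sqrt N$ in absolute value, and satisfy (E3).

By Lemma A.1, these labels appear in uniformly random order. We need two facts about this order.

**A persistence bound.** Suppose at most $N/\ell^3$ hidden labels have been revealed, with sum at most $2\ell\sqrt N$ in absolute value. Reveal further labels $\xi'_1,\xi'_2,\dots$ and put
$$U_t=y+\mu t\pm(\xi'_1+\dots+\xi'_t),\qquad y\ge0,\quad\mu=C\ell/\sqrt N.$$
We claim that, for $1\le t_0\le N/\ell^3$,
$$\Pr(U_t\ge0\text{ for all }t\le t_0)\lesssim(y+1)/\sqrt{t_0}.\tag{A.4}$$

We may assume $y<h:=\sqrt{t_0}$. Let $\tau$ be the exit time from $[0,h)$, capped at $t_0$. Before $\tau$ the revealed sum is $O(\ell\sqrt N)$, so each step has conditional mean $O(\mu)$. Steps are bounded by $2\ell$, and by (E3) their conditional second moments are at least a constant $c>0$. Since $(h+2\ell)\mu\to0$, optional stopping gives
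$$\mathrm EU_\tau^+\le y+2\ell+C\mu\mathrm E\tau,\qquad\tfrac c2\mathrm E\tau\le\mathrm EU_\tau^2\le(h+2\ell)\mathrm EU_\tau^++4\ell^2.$$
Hence $\mathrm E\tau\lesssim h(y+1)$ and $\mathrm EU_\tau^+\lesssim y+1$. The probability in (A.4) is at most $\mathrm EU_\tau^+/h+\mathrm E\tau/t_0$, which proves the claim.

**A swapping bound.** Take two disjoint blocks of $q\le N/10$ consecutive hidden ranks, and pair their positions. Condition on the unordered pair of labels at each paired position and on all other labels. The remaining random swaps add a common amount $V$ to all partial sums between the blocks. They leave unchanged the partial sums before the first block and after the second.

By (E3), each pair differs by at least a constant with conditional probability at least $0.9$, given the earlier pairs. So at least $q/2$ pairs do, except with probability $e^{-cq}$. The Littlewood–Offord inequality [10] states that a random signed sum with $q'$ coefficients of size at least $1$ lies in an interval of length $z$ with probability at most $C(z+1)/\sqrt{q'}$. For any interval of length $z$ determined by the conditioning, we obtain
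$$\Pr(V\text{ lies in the interval})\le C(z+1)/\sqrt q.\tag{A.5}$$

**Verification of (S1) and the claim for $Q$.** The rank $\lfloor N/2\rfloor$ is always a candidate. Apply (A.5) with blocks of length $\lfloor N/10\rfloor$ on its two sides. This gives $\Pr(|Z_{j,\lfloor N/2\rfloor}|\le z)\le C(z+N^{-1/2})$.

**Verification of (S3).** Divide the candidate ranks into $O(\varepsilon^{-26})$ consecutive groups of at most $q=\lfloor\varepsilon^{26}N/2\rfloor$. Fix a group and a sign $\chi$, and swap between the two adjacent blocks of length $q$. The maximum of $\chi Z_{j,m}$ over the group is monotone in $V$, with slope at least $N^{-1/2}$ in absolute value.

If the winner is in this group, all competitors in (S3) are unaffected by the swaps. A failure of (S3) then puts this maximum within $\varepsilon^{40}$ of the largest unaffected absolute score. By (A.5), that has probability at most $C(\varepsilon^{40}\sqrt N+1)/\sqrt q=O(\varepsilon^{27})$. Summing over groups gives $O(\varepsilon)$.

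**Verification of (S2).** For every candidate rank $m$ we have $\chi\{S_m-(m/N)S_N\}\le Z_*\varphi(m)$, with equality at $m_*$. On $\mathcal G$, $Z_*\le C\ell$ and $|S_N|\le\ell\sqrt N$. Also $|\varphi'|\le C/\sqrt N$ on this range. Therefore
$$\chi(S_m-S_{m_*})\le\mu|m-m_*|.\tag{A.6}$$

Let $W=\lceil\varepsilon^2N\rceil$. Suppose $m_*$ is within $W$ of an end of the range. Start at distance $W$ from that end and move inward. By (A.6) and (E2), the event in (A.4) occurs with $y=\mu W+\ell\sqrt W$ and $t_0=\lfloor N/\ell^3\rfloor$. Its probability is $\lesssim\varepsilon$.

**Verification of (S4).** Assume (S2), and fix a possible value of $m_*$, a sign, and the side on which (S4) fails. By (A.6), both walks
$$U_t=\mu t-\chi(S_{m_*\pm t}-S_{m_*})$$
stay nonnegative for $W$ steps. First reveal the $W$ labels on the other side. Their walk survives with probability $\lesssim W^{-1/2}$, and on $\mathcal G$ their sum is at most $\ell\sqrt N$ in absolute value.

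On the failing side there is a first time $1\le t<\varepsilon^{26}N$ with $0\le U_t\le2\varepsilon^{12}\sqrt t$. The walk must then survive another $W/2$ steps. There are two cases.

- By (E3), such a time $t\le\varepsilon^{-6}$ exists with probability $\lesssim\varepsilon^{-6}(\varepsilon^9+N^{-1/2})\lesssim\varepsilon^3$. Restarting (A.4) there gives a total bound $\lesssim\varepsilon^3W^{-1/2}$.
- If $t\in(t_0,2t_0]$ with $t_0\ge\lfloor\varepsilon^{-6}\rfloor$, use (A.4) up to $t_0$ and again from $t$. The bound is $\lesssim t_0^{-1/2}(\varepsilon^{12}\sqrt{t_0}+1)W^{-1/2}\lesssim\varepsilon^3W^{-1/2}$.

Summing over a doubling sequence of $t_0$ and over $m_*$ gives $\lesssim N\varepsilon^3/W\le\varepsilon$. ∎

**Lemma A.3.** *On $\mathcal G$, take a sharp middle node and delete its points in some box. Suppose that, in the winning direction,*
$$\text{for each }t\ge1,\text{ at most }\sqrt\eta\,t\text{ points with ranks in }(m_*-t,m_*+t]\text{ are deleted.}\tag{A.7}$$
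*Then the splitting rule, applied to the remaining points with the same offered set, selects the same direction and the same flanking points.*

*Proof.* By (A.7), the flanking points remain and at most $\sqrt\eta N$ points are deleted. By (S2), the old winner is still a candidate. Each new candidate comes from an old rank within $O(\sqrt\eta N)$ of the old range.

By (E2), the deletion changes each score by $O(\ell\eta^{1/4})$. Moving a rank to the nearest end of the old range costs the same amount. Since $\ell\eta^{1/4}=o(\varepsilon^{40})$, (S2) and (S3) rule out every competitor except the ranks $m_*+t$ in the same direction with $|t|<\varepsilon^{26}N$.

For these ranks the score still has sign $\chi$, by (S1) and (E2). By (S4), (A.7) and (E2), the signed partial sum of the remaining labels is below its value at the old winner by at least $(\varepsilon^{12}-\ell\eta^{1/4})\sqrt{|t|}$. As in (A.6), centering and normalization can offset at most $C\ell|t|/\sqrt N\le C\ell\varepsilon^{13}\sqrt{|t|}$. So these competitors also lose. ∎

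Say that $Q$ has *shape* $w\in\mathbb Z^d$ if $2^{-w_j-1}<|Q|_j\le2^{-w_j}$ for all $j$, and write $\mathbf 1_w$ for the indicator. We consider only shapes that can occur on $\mathcal G$. There are $O(\log^ds)$ of them. Put
$$L_j=2^{-w_j}/\eta,\qquad\Gamma=x+\prod_j[-L_j/2,L_j/2],$$
and let $e_j$ be the $j$-th unit vector.

**Lemma A.4.** *Fix $w$, $j$ and $|u|\le2^{-w_j}$. Two samples $D,D'$ with law $\tilde{\mathrm P}$ and common offered sets can be coupled so that the following holds outside an event of probability $\lesssim\varepsilon$.*

*The node $Q(D)$ has shape $w$ and contains $x-ue_j$ if and only if $Q(D')$ has shape $w$ and contains $x+ue_j$. In that case, translation by $ue_j$ maps $Q(D)$ and its subtree onto $Q(D')$ and its subtree. It also maps the labeled points of $D$ in $\Gamma$ onto those of $D'$ in $\Gamma+ue_j$.*

*Proof.* Take $u>0$, since the other case is symmetric. Write $L=L_j$ and $I=[x_j-2L,x_j+2L]$. Independently draw $t_-$ uniformly from $[x_j-2L,x_j-L]$ and $t_+$ uniformly from $[x_j+L,x_j+2L]$.

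Consider each line in direction $j$ whose segment over $I$ lies in $H$. On such a line, shift $[t_-,t_+)$ cyclically by $u$, carrying the labels along. Call the result $D'$. For each $(t_-,t_+)$ this map preserves $\tilde{\mathrm P}$. Thus $D'$ has the required law and, like $D$, is independent of $(t_-,t_+)$.

The *strip* is the set where the $j$-th coordinate lies in $[t_+-u,t_+)$ for $D$, and in $[t_-,t_-+u)$ for $D'$. Given either sample, each point lies in its strip with probability at most $\eta$. By Markov's inequality at dyadic $t$, deleting the strip satisfies (A.7) at all middle nodes, except with probability $\lesssim\sqrt\eta$.

By Lemma A.2, we may therefore assume that both samples satisfy $\mathcal G$, sharpness and (A.7). Suppose $Q(D)$ has shape $w$ and contains $x-ue_j$. The converse follows by exchanging the samples.

*Above $\Omega$.* We have $L_i\le2\varepsilon^3|\Omega(D)|_i$ for every $i$. The samples have the same $(j,I)$-trunk. At any proper ancestor of $\Omega(D)$ shared by both paths, (A.3) shows that neither cut is in direction $j$ with a hidden flanking point. By induction and Lemma A.1, the paths agree down to $\Omega$.

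Since $x$ is deep, $\Omega$ contains $\Gamma$ and its $j$-th side contains $I$. As $\Omega\subset H$, the shift acts on every line through $\Omega$. This proves the claim about $\Gamma$.

*Between $\Omega$ and $Q$.* Suppose a middle node $A$ of $D$ corresponds to a path node $A'$ of $D'$ with the same address and the same points outside the strip. If $A$ has no strip point, then $N(A')\ge N(A)$. If it has one, then $|A|_j\ge L/2$, so $N(A)\ge ck/\eta$, and $N(A')\ge(1-\sqrt\eta)N(A)$. In both cases $A'$ is a middle node.

Once the strips are deleted, the two nodes have the same labels and the same orderings in every coordinate. By Lemma A.3, their cuts have the same direction and the same flanking points.

In directions other than $j$, the thresholds are equal. In direction $j$ they differ by at most $u$. By (A.3), the threshold moves by exactly $u$ whenever its value in $D$ is within $L/2$ of $x_j$. Since $x$ and $x-ue_j$ enter the same child in $D$, the point $x$ enters the corresponding child in $D'$. This continues the induction.

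*At $Q$.* Both $j$-faces of $Q(D)$ were made by middle cuts within $L/2$ of $x_j$. The corresponding box in $D'$ is therefore $Q(D)+ue_j$. Neither box meets a strip, so they hold the same points, and the second box is $Q(D')$. The addresses agree, so the subtrees are translates of each other. ∎

**Proof of Theorem 3.2.** The proof has four steps.

**Step 1. A linear statistic.** Choose the integer $v_0$ with $\rho\le2^{-v_0}<2\rho$. Let $K_v$ be the uniform density on $[-2^{-v-1},2^{-v-1}]$. Put $D_{v_0}=K_{v_0}$, and $D_v=K_v-K_{v-1}$ for $v>v_0$. For $v\in\{v_0,v_0+1,\dots\}^d$, write $|v|=\sum_jv_j$ and define
$$\Delta_v(y)=\frac1s\sum_{i=1}^s\xi_i\prod_{j=1}^dD_{v_j}(X_{ij}-y_j).$$
For a parameter $\lambda\in[\varepsilon,1]$, let
$$\mathcal V=\{v:\lambda k\le s2^{-|v|}\le k/\lambda\},\qquad\Lambda=\sum_{v\in\mathcal V}\Delta_v(x).$$
The logarithmic factors below do not depend on $\lambda$. Each kernel in $\Lambda$ is supported in $H$, so $\tilde{\mathrm E}\Lambda=0$.

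On $\mathcal E$, under either law, every box $R\subset x+[-4\rho,4\rho]^d$ satisfies
$$\Big|\sum_{X_i\in R}\xi_i\Big|\lesssim\sqrt{s\operatorname{vol}R}+1+\rho s\operatorname{vol}R.\tag{A.8}$$
Thus $\Lambda$ and each of its terms are $\lesssim(\lambda k)^{-1/2}$ in absolute value on $\mathcal E$. Off $\mathcal E$ they are $\lesssim s\max_i|\xi_i|$, which contributes negligibly to all expectations below.

Choose the integer $\nu$ with $\varepsilon^3/2<2^{-\nu}\le\varepsilon^3$. For a shape $w$, let
$$\Lambda_w(y)=\sum_{v\in\mathcal V:\ v_j\le w_j+\nu\ \forall j}\Delta_v(y).$$
Since $s2^{-|w|}$ is of order $k$, each term here has $2^{-v_j}\le C\varepsilon^{2-3d}2^{-w_j}$. So if $Q$ has shape $w$ and $y\in Q$, then $\Lambda_w(y)$ uses only points in $\Gamma$.

Let $\bar T(y)$ be $T(y)-f(x)$ clipped at $\pm2\ell/\sqrt k$. Let $\bar\Lambda_w$ be $\Lambda_w$ clipped at $\pm(\log s)^C(\lambda k)^{-1/2}$. On $\mathcal G$, neither clipping is active on $Q$. In what follows, $g$ denotes either the constant function $1$ or $\bar T$, and $\|g\|$ denotes $1$ or $2\ell/\sqrt k$ accordingly.

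**Step 2. Removing the thin terms.** Fix $w$, and take $v\in\mathcal V$ with $v_j>w_j+\nu$ for some $j$. Use the $(j,I)$-trunk with $I=[x_j-2^{-v_j},x_j+2^{-v_j}]$. Since $v_j>v_0$, the function $D_{v_j}$ integrates to zero. Lemma A.1 therefore gives $\tilde{\mathrm E}\{\Delta_v(x)\mid\mathcal F\}=0$.

Let $G$ be $\mathbf 1_wg(x)$ computed from the trunk, with $G=0$ if the trunk stops before reaching a leaf. We claim that $G=\mathbf 1_wg(x)$ on $\mathcal G$. This is clear if the two paths agree. If they part at a node $A$, then (A.3) gives $|A|_j\le C\varepsilon2^{-w_j}$. Either both versions of $Q$ lie in $A$, or $Q$ is a shared ancestor with $|Q|_j\le C|A|_j$. In both cases neither version has shape $w$, and the claim follows.

Since $G$ is $\mathcal F$-measurable, $\tilde{\mathrm E}\{G\Delta_v(x)\}=0$. Summing over $v$ and $w$ gives
$$\Big|\tilde{\mathrm E}\{g(x)\Lambda\}-\sum_w\tilde{\mathrm E}\{\mathbf 1_wg(x)\bar\Lambda_w(x)\}\Big|\lesssim\frac{\varepsilon\|g\|}{\sqrt{\lambda k}}.$$

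**Step 3. Averaging over $Q$.** Let $\Psi$ be either $g\bar\Lambda_w$ or $\bar T$. Let $\Psi_j$ be its average over the first $j$ coordinates within $Q$. Thus $\Psi_0=\Psi$, and $\Psi_d$ is the full average $\langle\Psi\rangle_Q$. We have
$$\mathbf 1_w\Psi_j(x)=\int_{|u|\le2^{-w_j}}\frac{\mathbf 1_w\mathbf 1\{x-ue_j\in Q\}}{|Q|_j}\,\Psi_{j-1}(x-ue_j)\,du.$$
By Lemma A.4, except with probability $\lesssim\varepsilon$, the integrand for $D$ equals
$$\frac{\mathbf 1_w\mathbf 1\{x+ue_j\in Q\}}{|Q|_j}\,\Psi_{j-1}(x)$$
for $D'$. This expression integrates to $\mathbf 1_w\Psi_{j-1}(x)$. Take expectations and iterate over $j$. Then $\tilde{\mathrm E}\{\mathbf 1_w\Psi(x)\}$ and $\tilde{\mathrm E}\{\mathbf 1_w\langle\Psi\rangle_Q\}$ differ by $\lesssim\varepsilon$ times the clipping bound for $\Psi$.

Next we show that, on $\mathcal G$ with $Q$ of shape $w$, the average of $\Lambda_w$ over any leaf $R\subset Q$ differs from the value of $\bar T$ on $R$ by $\lesssim\sqrt{\lambda/k}$.

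The sum of $\Delta_v$ over all $v$ with $v_j\le w_j+\nu$ telescopes to the smoother with kernel $\prod_jK_{w_j+\nu}$. Its integral over $R$ is $1/s$ times an average of label sums over small translates of $R$. Each translate differs from $R$ by $O(1)$ boxes of volume $O(\varepsilon^3k/s)$. By (A.8) and (E1), the average of this smoother over $R$ therefore has the required accuracy.

It remains to bound the terms of the telescoping sum that are absent from $\Lambda_w$. There are $O(\log^ds)$ of them, of two kinds.

- If $s2^{-|v|}>k/\lambda$, then (A.8) gives $|\Delta_v|\lesssim\sqrt{\lambda/k}$ on $R$.
- If $s2^{-|v|}<\lambda k$, convolve $D_{v_j}$ with the indicator of the $j$-th side of $R$. The result is a signed mixture, of total mass at most $2$, of indicators of intervals of length at most $2\cdot2^{-v_j}$. For $v_j>v_0$, this holds because it is an average of differences of nearby translates. For $v_j=v_0$, it holds because $|R|_j\le\rho$. Taking products and using (A.8) gives $|\int_R\Delta_v|\lesssim\sqrt{\lambda k}/s$. We then divide by $\operatorname{vol}R\ge k/(2s)$.

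Since $g$ is constant on leaves, Steps 2 and 3 give
$$\big|\tilde{\mathrm E}\{g(x)\Lambda\}-\tilde{\mathrm E}\langle g\bar T\rangle_Q\big|\lesssim\Big(\sqrt\lambda+\frac\varepsilon{\sqrt\lambda}\Big)\frac{\|g\|}{\sqrt k}.\tag{A.9}$$

**Step 4. Bias and Hájek projection.** Take $g=1$ and $\lambda=\varepsilon$. Since $\tilde{\mathrm E}\Lambda=0$, (A.9) gives $|\tilde{\mathrm E}\langle\bar T\rangle_Q|\lesssim\sqrt{\varepsilon/k}$. By Step 3 with $\Psi=\bar T$, the same bound holds for $\tilde{\mathrm E}\bar T(x)$. By (A.2), it holds for $\mathrm E\bar T(x)$.

Clipping occurs with probability $O(\varepsilon)$. Lemma 3.1 and the Cauchy–Schwarz inequality therefore give
$$|\mathrm ET(x)-f(x)|\lesssim\sqrt{\varepsilon/k}=s^{-3\gamma/2}k^{-1/2}.$$
This proves i).

Now take $g=\bar T$. The decrease in the residual sum of squares at $Q$ is at most the sum, over the points of $Q$, of the squared leaf means of the labels. Hence, on $\mathcal G$,
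$$\langle\bar T^2\rangle_Q\ge Z_*(Q)^2/\{2N(Q)\}.$$
By Lemma A.2, $\tilde{\mathrm E}\langle\bar T^2\rangle_Q\ge k^{-1}(\log s)^{-C_1}$ for some $C_1$. Choose $\lambda=(\log s)^{-C_2}$, with $C_2$ so large that the error in (A.9) is at most a quarter of this bound.

By (A.2), Lemma 3.1 and Hölder's inequality, returning to the original law and removing the clipping costs $\lesssim\varepsilon^{1/4}/k$. By i), subtracting the product of the means costs no more. Therefore
$$\operatorname{Cov}\{T(x),\Lambda\}\ge\tfrac12k^{-1}(\log s)^{-C_1}.$$
The statistic $\Lambda$ is a sum of functions of single observations. Its covariance with $T(x)$ thus equals its covariance with the Hájek projection of $T(x)$, which is at most $\sqrt{s\zeta(x)}\,\|\Lambda\|_2$. Since $\|\Lambda\|_2\lesssim k^{-1/2}$, this proves ii). ∎

### Proofs of Theorem 3.3 and Corollary 1

We suppress $x$. Put $\theta=\mathrm ET$ and $p=s/n$. Let $h$ be $T$ averaged over the offered sets, and let $h_A$ be its orthogonal Hoeffding components [9], indexed by sets $A$ of observations. Write $V_a$ for the variance of a component of order $a$, and $g_i=h_{\{i\}}$. Then
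$$V_1=\zeta,\qquad\sum_{a\ge1}\binom saV_a\le\operatorname{Var}T,\qquad\sigma^2=p^2n\zeta.$$

By Lemma 3.1 and Theorem 3.2, the ratio $\varrho=\|T-\theta\|_4^2/(s\zeta)$ is at most a power of $\log s$. Choose $C'$ so that $p\varrho^2\to0$ and $n\varrho/B\to0$.

**Step 1. Normality.** A given set of $a$ observations lies in a subsample with probability $p_a=\binom sa/\binom na\le p^a$. Hence
$$U:=\mathrm E(\hat f\mid\text{data})=\theta+\sum_{A\ne\emptyset}p_{|A|}h_A.$$
The terms of order at least two have total variance
$$\sum_{a\ge2}p_a\binom saV_a\le p^2\operatorname{Var}T\le p\varrho\sigma^2.$$
Also $\mathrm E(\hat f-U)^2\le\operatorname{Var}(T)/B=o(\sigma^2)$. Thus $\hat f-\theta=p\sum_ig_i+o_P(\sigma)$.

Let $d_1,\dots,d_s$ be the Doob martingale differences of $h$. Then $g_i=\mathrm E(d_i\mid X_i,Y_i)$. Jensen's inequality and Burkholder's square function inequality [5] give
$$s\,\mathrm Eg_1^4\le\mathrm E\Big(\sum_id_i^2\Big)^2\le C\,\mathrm E(T-\theta)^4.$$
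So $\mathrm Eg_1^4/(n\zeta^2)\le Cp\varrho^2\to0$. Lyapunov's theorem yields $(\hat f-\theta)/\sigma\to N(0,1)$. Chebyshev's inequality yields $\sum_ig_i^2/(n\zeta)\to1$ in probability.

**Step 2. Centering.** By Theorem 3.2 and $s\ge n^{1-\gamma}$,
$$|\theta-f(x)|/\sigma\lesssim s^{-\gamma}\sqrt{n/s}\le n^{-\gamma/4}.$$
This proves part i).

**Step 3. The variance estimate.** Put
$$\tilde C_i=\frac1B\sum_r(J_{ri}-p)(T_r-\theta),\qquad C_i=\mathrm E(\tilde C_i\mid\text{data}).$$
Since $\sum_i(J_{ri}-p)^2\le s$, we have
$$\mathrm E\|\tilde C-C\|^2\le s\operatorname{Var}(T)/B\le(n\varrho/B)\sigma^2.$$
The vector $\tilde C-\hat C$ is $\hat f-\theta=O_P(\sigma)$ times a vector whose expected squared norm is at most $s/B$. Hence $\|\hat C-C\|=o_P(\sigma)$.

For $|A|=a$, the coefficient of $h_A$ in $C_i$ is $p_a(1-p)$ if $i\in A$, and $-p_a(1-p)a/(n-a)$ otherwise. The squares of these coefficients sum over $i$ to $p_a^2(1-p)^2an/(n-a)\le ap_a^2$. For $p\le1/2$, the part of $C$ of order at least two thus has expected squared norm at most
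$$\sum_{a\ge2}ap^a\binom saV_a\le2p^2\operatorname{Var}T=o(\sigma^2).$$

The first-order part of $C_i$ is $p(1-p)\frac n{n-1}(g_i-\bar g)$, where $\bar g$ is the mean of the $g_i$. By Step 1, its squared norm is $\sigma^2\{1+o_P(1)\}$. Since $n(n-1)/(n-s)^2\to1$, part ii) follows. ∎

**Proof of Corollary 1.** By Theorem 3.3 and Slutsky's theorem, the coverage tends to $1-\delta$ along every sequence $x_n\in\mathcal X_s$. This is equivalent to uniform convergence on $\mathcal X_s$. An independent uniform test point lies in $\mathcal X_s$ with probability at least $1-s^{-\gamma}$. ∎
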